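# Doubly Robust Estimation under Partial Interference when Group Membership Is Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust (DR) estimators for observational studies with partial interference require knowing which individuals belong to the same group. This paper shows that locations can replace that knowledge, even when groups overlap in space and cannot be recovered. The groups are assumed to form a Poisson sample, to have at most $N$ members and diameter at most one, and to be free of unmeasured confounding. Let $k$ and $\lambda$ be the orders of the expected number of groups in total and per unit area. Let $\delta\le\min(1,1/\lambda)$ bound the relative variation of the population between nearby areas. DR estimators of the direct, indirect, total and overall effects are constructed without group labels. For fixed $N$ and regular parametric working models, at least one of them correct, their error is at most of order
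$$\min\big[1,\ \{(1+\lambda)^{N-1}/k\}^{1/2}+\lambda\delta^2\big].$$
For all but finitely many allocation probabilities this is the minimax rate, even if the propensity score is a known mixed effects logistic model. Wald intervals are valid when the rate tends to zero, the term $\lambda\delta^2$ is negligible and the variance is nondegenerate.

## 1 Introduction

An individual's risk of infection may depend on who else has been vaccinated. A common way to study such interference is to assume that it is confined to groups, which is known as partial interference (Sobel, 2006; Hudgens and Halloran, 2008). For observational studies, Tchetgen Tchetgen and VanderWeele (2012) developed inverse probability weighted (IPW) estimators, and Liu et al. (2018) developed DR estimators. Park and Kang (2022) obtained the efficiency bound. Lee, Zeng and Hudgens (2025) allowed nonparametric working models and more general policies.

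All of these methods take the groups as given. In the cholera vaccine study analyzed by Liu et al. (2018), the groups were instead produced from residential locations by a clustering algorithm (Perez-Heydrich et al., 2014). One might hope that generous groups are safe, since merging true groups preserves partial interference. In an observational study they are not. Members of a group tend to make similar treatment choices, and group membership also affects outcomes. The unobserved partition is therefore a confounder.

Earlier work on uncertain interference uses other information. Sävje, Aronow and Hudgens (2021), Cortez-Rodriguez, Eichhorn and Yu (2023) and Weinstein and Nevo (2023) rely on randomization. Bhattacharya, Malinsky and Shpitser (2020) and Lewbel, Qu and Tang (2023) allow unknown links inside known groups. Closest to the present problem, Rose and Yu (2021) identify a linear peer effects model when the specified groups are subsets of the true groups. They also explain why merged groups present a harder problem.

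This paper shows that the usual causal effects can be estimated with no group labels and no restriction on interference within groups. The main assumption is that the groups, including their locations, form a Poisson sample with bounded sizes and diameters. The method does not try to recover any group. It overlays the map with shifted copies of itself and uses sets of individuals from different copies to cancel the contribution of sets that are close together only by accident. The resulting estimators are DR, and matching lower bounds determine the cost of the missing labels.

The construction draws on known ideas outside causal inference. The law of a Poisson cluster process determines the intensity of its clusters (Daley and Vere-Jones, 2008, Ch. 10). The corresponding estimation problem for real-valued jumps is called decompounding (Buchmann and Grübel, 2003; Trabs, 2015), and Duval and Hoffmann (2011) and Duval (2014) study its loss of information at high intensity. The weights below are a variant of those in the $k$-statistics of Fisher (1930). The lower bound $\lambda\delta^2$ quantifies the ambiguity between clustering and heterogeneity noted by Bartlett (1964). The contributions here are causal inference from a single inhomogeneous map and the sharp rate in $k$, $\lambda$ and $\delta$.

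Section 2 describes the setting. Section 3 reviews estimation with known groups and shows that merging groups can create a spurious indirect effect. The new estimators are given in Section 4 and the lower bounds in Section 5. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation, Assumptions and Estimands

The study region is a square divided into $n$ half-open unit cells, with opposite edges identified. Distance is measured in the maximum norm. An individual's record consists of a location, covariates, a binary treatment and an outcome. A *configuration* is a finite multiset of records, and $S+S'$ denotes the union of two configurations.

Group $i$ is a nonempty configuration $O_i$ with $N_i$ members, listed in random order. Write $A_i$ and $Y_i$ for their treatments and outcomes, and let $X_i$ collect $N_i$, their locations and their covariates. Let $f(a\mid X_i)=\Pr(A_i=a\mid X_i)$ and $m_j(a,X_i)=E(Y_{ij}\mid A_i=a,X_i)$. Only the sum
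$$O_1+\cdots+O_K$$
is observed. In particular, the number of groups $K$ is unknown.

**(A1)** The potential outcomes $Y_{ij}(a)$ are bounded and depend only on the treatment vector $a$ of group $i$. Moreover $Y_i=Y_i(A_i)$, $Y_i(a)$ is independent of $A_i$ given $X_i$, and $f(a\mid X_i)>0$.

**(A2)** $K$ is Poisson with mean $\bar K$, and given $K$ the groups are independent with law $P$. Each group has diameter at most one and at most $N$ members, where $N\ge2$ is known.

Thus the groups form a Poisson process with intensity $\Lambda=\bar KP$. The law $P$ may link location with all other characteristics of a group. Different groups may occupy the same location, as when individuals are identified by village but not by household.

Two further conditions define the quantities that govern the problem. The *window* $W_c$ is the $3\times3$ block of cells centered at cell $c$. Choose integer shifts $v_0=0,v_1,\ldots,v_M$ at pairwise distance at least 4. Let $\xi_{c,t}$ be the observed configuration in $W_{c+v_t}$, translated by $-v_t$ so that it lies in $W_c$. It is a sum of unobserved *pieces*, one from each group that meets $W_{c+v_t}$. Let $\Lambda_{c,t}$ be the intensity measure of these pieces. Write $\|\cdot\|$ for the total variation norm of a measure and for the supremum norm of a function. Fix a constant $\kappa\ge27$.

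**(A3)** For some $\lambda>0$ and $k=n\lambda$, we have $\bar K\ge k$ and $\|\Lambda_{c,0}\|\le\kappa\lambda$ for all $c$.

**(A4)** For some $0\le\delta\le\min(1,1/\lambda)$, we have $\|\Lambda_{c,t}-\Lambda_{c,0}\|\le\lambda\delta$ for all $c$ and $t$.

Under (A3), $k\le\bar K\le\kappa k$. The parameter $\lambda$ measures crowding and $\delta$ measures local heterogeneity. A stationary population has $\delta=0$. Define
$$\rho_0=\{(1+\lambda)^{N-1}/k\}^{1/2},\qquad \rho=\rho_0+\lambda\delta^2 .$$
For example, fix $\lambda$ and the shifts, and let the intensity vary in total variation as a Lipschitz function of position on the scale of the whole region. Then $\delta=O(n^{-1/2})$, so $\lambda\delta^2=O(k^{-1})$ is negligible.

The estimands are those of Liu et al. (2018). Let $\pi(a;\alpha)=\prod_j\alpha^{a_j}(1-\alpha)^{1-a_j}$ and consider
$$\psi=E\Big\{N_i^{-1}\sum_{j}\sum_a q(a_j,a_{-j})Y_{ij}(a)\Big\}.$$
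The choice $q=\pi(a;\alpha)$ gives $\mu_\alpha$, the mean outcome when individuals are treated independently with probability $\alpha$. The choices $q=1(a_j=1)\pi(a_{-j};\alpha)$ and $q=1(a_j=0)\pi(a_{-j};\alpha)$ give $\mu_{1\alpha}$ and $\mu_{0\alpha}$. Differences of these weights give the direct, indirect, total and overall effects:
$$\overline{DE}(\alpha)=\mu_{1\alpha}-\mu_{0\alpha},\qquad \overline{IE}(\alpha,\alpha_0)=\mu_{0\alpha}-\mu_{0\alpha_0},$$
$$\overline{TE}(\alpha,\alpha_0)=\mu_{1\alpha}-\mu_{0\alpha_0},\qquad \overline{OE}(\alpha,\alpha_0)=\mu_\alpha-\mu_{\alpha_0}.$$
Below, $\psi$ is any one of these means or effects, and $Ph=\int h\,dP$.

## 3 Estimators with Known or Merged Groups

Let $f(\cdot\,;\gamma)$ and $m_j(\cdot\,;\beta)$ be working models that do not depend on the order in which members are listed. With known groups, the bias correction estimator of Liu et al. (2018) averages
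$$\phi(O_i;\beta,\gamma)=N_i^{-1}\sum_j\Big[\sum_a q(a_j,a_{-j})m_j(a,X_i;\beta)+\frac{q(A_{ij},A_{i(-j)})}{f(A_i\mid X_i;\gamma)}\{Y_{ij}-m_j(A_i,X_i;\beta)\}\Big].$$
Conditioning on $X_i$ and using (A1) gives
$$P\phi-\psi=E\Big[N_i^{-1}\sum_{j,a}q(a_j,a_{-j})\Big\{\frac{f(a\mid X_i)}{f(a\mid X_i;\gamma)}-1\Big\}\{m_j(a,X_i)-m_j(a,X_i;\beta)\}\Big],\tag{1}$$
which vanishes if either model is correct.

Now suppose labels are missing and each group lives at a single location. It is natural to pool all individuals who share a location. The pools are independent and satisfy partial interference and positivity. With correct models for the pools, the IPW, regression and DR estimators all target the adjustment formula computed at the level of pools. Write $\widetilde{IE}$ for the indirect effect given by that formula.

**Proposition 1.** *At the center of each cell, place independent Poisson$(\lambda)$ numbers of singletons and of pairs. Each individual is treated with probability $1/2$, and treatments within a pair have correlation $\eta\in(0,1)$. Members of pairs have outcome 1 and singletons have outcome 0, whatever the treatments. Then all causal effects are zero, but as $\lambda\to0$,*
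$$\widetilde{IE}(\alpha,1-\alpha)=-(2\alpha-1)\lambda\eta\Big\{\frac1{2(1-\eta^2)}+\frac2{3(3-\eta)}\Big\}+O(\lambda^2).$$

A vaccine that does nothing thus appears to protect the unvaccinated. The treatment model in this example is a logistic model with a random intercept, and the bias does not diminish as the region grows.

## 4 Doubly Robust Estimators

### 4.1 Summing over unobserved groups

Both the DR estimator and the fitting of its working models involve the data only through sums $\sum_ih(O_i)$. It is therefore enough to find a substitute for such sums.

Call a nonempty configuration a *candidate* if it has at most $N$ members and diameter at most one. Its *home* is the first cell it meets in a fixed ordering of the cells. For a bounded measurable function $h$ on candidates, let $h_c(S)=h(S)$ if $S$ is a candidate with home $c$, and let $h_c(S)=0$ for every other configuration. Define
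$$g_c(S)=\sum_{S'\subset S}(-1)^{|S|-|S'|}h_c(S'),\qquad H_c(\xi)=\sum_{S\subset\xi,\ |S|\le N}g_c(S),\tag{2}$$
where the sums run over sets of individuals. By inclusion–exclusion, $H_c=h_c$ on configurations with at most $N$ members.

For any function $H$ of configurations, put
$$\Delta H(S_1,\ldots,S_r)=\sum_{I\subset\{1,\ldots,r\}}(-1)^{r-|I|}H\Big(\sum_{i\in I}S_i\Big).$$
For nonempty $J\subset\{0,\ldots,M\}$, let $b=|J\setminus\{0\}|$ and
$$w(J)=(-1)^b\binom Mb^{-1}\times\begin{cases}1,&0\in J,\\ 1-1/b,&0\notin J.\end{cases}$$
The substitute for $\sum_ih(O_i)$ is
$$T(h)=\sum_cT_c(h),\qquad T_c(h)=\sum_{1\le|J|\le B}w(J)\,\Delta H_c(\xi_{c,t}:t\in J).\tag{3}$$
Except in Section 4.3, take $B=M=N$. The statistic $T(h)$ is a finite signed sum of values of $h$. It uses neither the labels nor $k$, $\lambda$ or $\delta$.

For example, let $N=2$. Then $T_c$ sums $g_c$ over all individuals and all pairs in the original window. It subtracts half the sum over pairs joining the original window to either copy, and adds half the sum over pairs joining the two copies. In a stationary population, pairs drawn from different groups cancel in expectation.

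**Proposition 2.** *Assume (A2)–(A4) and let $R(h)=T(h)-\sum_ih(O_i)$. For a constant $C$ depending only on $N$ and $\kappa$,*
$$|E\,R(h)|\le C\|h\|\,k\lambda\delta^2,\qquad \operatorname{var}R(h)\le C\|h\|^2\,k(\lambda+\lambda^{N-1}).$$
*Consequently $E\{T(h)/\bar K-Ph\}^2\le C\|h\|^2\rho^2$.*

No model for treatments or outcomes is involved in this result. Heterogeneity enters the bias only through its square.

### 4.2 Estimation of the causal effects

Let $\theta=(\psi,\beta,\gamma)$. Let $G_\theta(O)$ be the vector, of the same dimension as $\theta$, that stacks $\phi(O;\beta,\gamma)-\psi$ and the estimating functions one would use for $\beta$ and $\gamma$ with known groups. These might be the least squares equations and the score of a mixed effects logistic model. Define $\hat\theta=(\hat\psi,\hat\beta,\hat\gamma)$ to minimize $\|T(G_\theta)\|$ over a fixed compact box $\Theta$. The following regularity condition does not involve the missing labels.

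**(A5)** $G_\theta$ and its derivatives in $\theta$ up to order $\dim(\theta)+2$ are continuous in $\theta$ and uniformly bounded over $\Theta$ and all candidates. For a constant $c_0>0$, there is a $\theta^*$ at distance at least $c_0$ from the boundary of $\Theta$ such that $PG_{\theta^*}=0$ and $\|PG_\theta\|\ge c_0\|\theta-\theta^*\|$ on $\Theta$.

A working model is called correct if it equals the true function at $\theta^*$. Let $U=-P(\partial G_\theta/\partial\theta^T)$ at $\theta^*$, and let $h^*$ be the first coordinate of $U^{-1}G_{\theta^*}$. This is the influence function with known groups. Define $\hat h$ in the same way, with $\hat\theta$ and $T(\cdot)/T(1)$ in place of $\theta^*$ and $P$.

For variance estimation, let $\ell=\max_t|v_t|$ and choose an integer shift $v$ of length $4\ell+7$. Let $T'_c$ be $T_c$ computed with the shifts $v+v_t$ in place of $v_t$. Put
$$\hat\sigma^2=\sum_{c,c':\,|c-c'|\le2\ell+3}T_c(\hat h)\{T_{c'}(\hat h)-T'_{c'}(\hat h)\}.$$

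**Proposition 3.** *Assume (A1)–(A5), and suppose that at least one working model is correct. Hold $N$, $\kappa$, the shifts and the constants in (A5) fixed.*

*(a) $E(\hat\psi-\psi)^2\le C\min(1,\rho)^2$, where $C$ depends only on the fixed quantities.*

*(b) Suppose $\rho_0\to0$, $\lambda\delta^2=o(\rho_0)$, and (A4) also holds for the shifts $v+v_t$. If $\operatorname{var}T(h^*)/\{k(1+\lambda)^{N-1}\}$ is eventually bounded away from zero, then $T(1)(\hat\psi-\psi)/\hat\sigma$ is asymptotically standard normal. For bounded $\lambda$, this variance condition holds whenever $P(h^{*2})$ is bounded away from zero.*

*(c) If $k\to\infty$, $\lambda\to0$ and $\lambda\delta^2=o(k^{-1/2})$, then $\hat\psi$ differs by $o_p(k^{-1/2})$ from the estimator that minimizes $\|\sum_iG_\theta(O_i)\|$ using the true labels.*

At any fixed level of crowding, the rate $k^{-1/2}$ is thus retained provided $\delta=O(k^{-1/4})$. In a stationary population, part (c) allows $\lambda$ to tend to zero arbitrarily slowly. By comparison, the bias in Proposition 1 for $\alpha\ne1/2$ is negligible only when $\lambda=o(k^{-1/2})$.

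### 4.3 Large groups

The constant in Proposition 2 grows quickly with $N$, because $g_c$ is an alternating sum of up to $2^N$ terms. This can be avoided by using $H_c=h_c$ in (3) and taking more shifts. The region must have room for these shifts, and (A4) must hold for all of them.

**Proposition 4.** *Assume (A2)–(A4) with $k\ge1$, and put $L=\kappa\lambda$. Suppose*
$$\lambda\delta\le e^{-2L}/16,\qquad B\ge4e^L\{(N+1)(L+2)+\log n\},\qquad M\ge1+256e^{4L}B .$$
*If $H_c=h_c$ in (3), then for an absolute constant $C$,*
$$E\{T(h)/\bar K-Ph\}^2\le Ce^{8L}\|h\|^2(k^{-1}+\lambda^2\delta^4).$$
*If (A1) also holds and $\phi$ is bounded and uses fixed working functions, one of them correct, the same bound with $h=\phi$ holds for the mean squared error of $T(\phi)/T(1)$, truncated to $[-\|\phi\|,\|\phi\|]$, as an estimator of $\psi$.*

Here $T(\phi)/T(1)$ is set to zero if $T(1)=0$. Group size enters the error bound only through $\|\phi\|$, which reflects the inverse probability weights needed even with known groups.

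## 5 Lower Bounds

Given $n,\lambda,\delta$, the shifts and a propensity score, let $\mathcal P$ be the set of all models satisfying (A1)–(A4) that have this propensity score, binary outcomes and no covariates besides location. An estimator may use all the quantities defining $\mathcal P$.

**Proposition 5.**

*(a) Fix $N\ge2$ and $\alpha_0$. Let treatments within a group be independent given a nondegenerate normal random intercept $b_i$ with known law, with $\operatorname{logit}\Pr(A_{ij}=1\mid X_i,b_i)=b_i$ and $b_i$ independent of $X_i$. For each estimand of Section 2 and each $\alpha$ outside a finite set, there is a $c>0$, not depending on $n,\lambda,\delta$ or the shifts, such that*
$$\inf_{\tilde\psi}\sup_{\mathcal P}\Pr\{|\tilde\psi-\psi|\ge c\min(1,\rho)\}\ge1/4 .$$

*(b) For every $N\ge2$ there is a propensity score with $\pi(a;1/2)/f(a\mid X_i)\le2$ such that, for $\lambda=N$ and $\delta=0$,*
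$$\inf_{\tilde\psi}\sup_{\mathcal P}\Pr\Big[|\tilde\psi-\mu_{1/2}|\ge\frac1{48N}\min\Big\{1,\Big(\frac{e^{N}}{kN}\Big)^{1/2}\Big\}\Big]\ge1/4 .$$

When the propensity score is known, one may take $\theta=\psi$ and a zero outcome model, and (A5) then holds throughout $\mathcal P$. Propositions 3(a) and 5(a) therefore show that the minimax rate is $\min(1,\rho)$. In that setting, as $k\to\infty$:

- Uniformly consistent estimation is possible if and only if $k/(1+\lambda)^{N-1}\to\infty$ and $\lambda\delta^2\to0$.
- The rate $k^{-1/2}$ is attainable if and only if $\lambda$ is bounded and $\lambda\delta^2=O(k^{-1/2})$.

Part (b) shows that a bound free of $N$, as in Proposition 4, must grow exponentially in $\lambda$. It does not determine the best constant in the exponent.

## 6 Discussion

Under (A1)–(A5), direct and spillover effects can be estimated without knowing who interferes with whom, and the DR property is retained. The missing labels have two costs. Crowding multiplies the worst-case variance by a factor of order $(1+\lambda)^{N-1}$. Local heterogeneity can imitate group structure and leaves an error of order $\lambda\delta^2$.

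The sampling assumption carries more weight here than it does with known groups. Independence of the groups, including their locations, is what separates true groups from accidental ones. It is plausible for intermingled households or kin groups, but not for territories that exclude one another. The method also needs a complete enumeration of the region and upper bounds on group size and diameter.

Finite sample performance has not been examined, and the sufficient conditions in Proposition 4 call for very many shifts unless crowding is low. No conclusion is drawn here about the cholera data. Open problems include the efficient estimator at fixed $\lambda>0$, the minimax rate when $\lambda\delta>1$, and the treatment of groups that attract or repel each other.

## References

Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. *Biometrika* 51.

Bhattacharya, R., Malinsky, D. and Shpitser, I. (2020). Causal inference under interference and network uncertainty. *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*.

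Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Annals of Statistics* 31.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Annals of Probability* 32.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

Daley, D. J. and Vere-Jones, D. (2008). *An Introduction to the Theory of Point Processes*, Vol. II. Springer.

Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? *Electronic Journal of Statistics* 8.

Duval, C. and Hoffmann, M. (2011). Statistical inference across time scales. arXiv:1106.1031.

Fisher, R. A. (1930). Moments and product moments of sampling distributions. *Proceedings of the London Mathematical Society* 30.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103.

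Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, C., Zeng, D. and Hudgens, M. G. (2025). Efficient nonparametric estimation of stochastic policy effects with clustered interference. *Journal of the American Statistical Association* 120.

Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. *Journal of Political Economy* 131.

Liu, L., Hudgens, M. G., Saul, B., Clemens, J. D., Ali, M. and Emch, M. E. (2018). Doubly robust estimation in observational studies with partial interference. arXiv:1806.07422.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika* 109.

Perez-Heydrich, C., Hudgens, M. G., Halloran, M. E., Clemens, J. D., Ali, M. and Emch, M. E. (2014). Assessing effects of cholera vaccination in the presence of interference. *Biometrics* 70.

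Rose, C. and Yu, L. (2021). Identification of peer effects with miss-specified peer groups: missing data and group uncertainty. arXiv:2104.10365.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

Sobel, M. E. (2006). What do randomized studies of housing mobility demonstrate? *Journal of the American Statistical Association* 101.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. *Statistical Methods in Medical Research* 21.

Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and Lévy models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 51.

Weinstein, B. and Nevo, D. (2023). Causal inference with misspecified network interference structure. arXiv:2302.11322.

## Appendix

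Three published results are used. Let $D_OF$ be the change in a square integrable statistic $F$ when the group $O$ is added to the sample.

1. *Mecke formulas* (Last and Penrose, 2017, Theorems 4.1 and 4.4). For a Poisson process with finite intensity $\Lambda$, the expected sum of a bounded $g$ over ordered $r$-tuples of distinct points is $\int g\,d\Lambda^r$. Also, $\operatorname{cov}\{\sum_ih(O_i),F\}=\int h(O)E(D_OF)\Lambda(dO)$ for bounded $h$.
2. *Poincaré inequality* (Last and Penrose, 2017, Theorem 18.7). $\operatorname{var}F\le\int E(D_OF)^2\Lambda(dO)$.
3. *Normal approximation* (Chen and Shao, 2004, Theorem 2.7). Suppose $n$ centered variables have a dependency graph of bounded degree, third absolute moments at most $\tau$, and a sum with variance $\sigma^2$. Then the Kolmogorov distance between the standardized sum and $N(0,1)$ is $O(n\tau/\sigma^3)$.

Every group lies in a $2\times2$ block of cells. It therefore meets at most 16 windows, and it cannot meet two windows whose centers are at distance 4 or more. For fixed $c$, the pieces of $\xi_{c,0},\ldots,\xi_{c,M}$ thus form independent Poisson processes. A group that meets cell $c$ lies entirely in $W_c$, so
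$$\sum_c\ \sum_{\text{pieces }S\text{ of }\xi_{c,0}}h_c(S)=\sum_ih(O_i).\tag{4}$$

### Proof of Proposition 1

The adjustment formula for $\mu_{0\alpha}$ averages $\Pr\{Y_1=1\mid A=(0,a'),\text{ pool size}\}$ over $a'\sim\pi(\cdot\,;\alpha)$ and over the size of a nonempty pool. A cell is nonempty with probability $2\lambda+O(\lambda^2)$. Pools of size one contribute zero.

Size two has conditional probability $1/2+O(\lambda)$. Such a pool is a pair or two singletons. Given the treatments, these possibilities have weights $\lambda(1\pm\eta)/4$ and $\lambda^2/8$, with the plus sign for equal treatments. The probability that $Y_1=1$ is therefore $1-\lambda/\{2(1\pm\eta)\}+O(\lambda^2)$. The contribution to $\widetilde{IE}(\alpha,1-\alpha)$ is $-(2\alpha-1)\lambda\eta/\{2(1-\eta^2)\}+O(\lambda^2)$.

Size three has conditional probability $\lambda/2+O(\lambda^2)$. Up to an error $O(\lambda)$, such a pool consists of a pair and a singleton. The first member then belongs to the pair with probability $2/3$ if $a'=(0,0)$, and $2(1-\eta)/(3-\eta)$ if $a'=(1,1)$. The other values of $a'$ are equally likely under $\alpha$ and $1-\alpha$. The contribution is $-(2\alpha-1)2\lambda\eta/\{3(3-\eta)\}+O(\lambda^2)$.

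Size four has conditional probability $O(\lambda)$, and then $Y_1=1$ with probability $1-O(\lambda)$ for every treatment vector. Larger sizes have total conditional probability $O(\lambda^2)$. Both cases contribute $O(\lambda^2)$ to the contrast. ∎

### Proof of Proposition 2

Take $\|h\|\le1$.

*Cancellation.* The weights satisfy
$$\sum_{t=0}^Mw(J\cup\{t\})=0\qquad(1\le|J|\le N-1).\tag{5}$$
To see this, divide the sum by $(-1)^b\binom Mb^{-1}$ and use $(M-b)\binom Mb=(b+1)\binom M{b+1}$. If $0\in J$, the indices in $J$ contribute $b+1$ and the others contribute $-(b+1)$. If $0\notin J$, the indices in $J$ contribute $b-1$, the index 0 contributes 1, and the others contribute $-b$.

*Expansion over pieces.* Fix $c$ and label each piece of $\xi_{c,t}$ by $t$. By inclusion–exclusion, the value of $H_c$ at a sum of pieces is the sum of $\Delta H_c$ over all nonempty subcollections of those pieces. Hence $\Delta H_c(\xi_{c,t}:t\in J)$ is the sum of $\Delta H_c$ over the collections whose set of labels is exactly $J$.

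By (2), $\Delta H_c(S_1,\ldots,S_r)$ is the sum of $g_c(S)$ over the sets $S\subset S_1+\cdots+S_r$ of at most $N$ individuals that meet every $S_i$. It vanishes for $r>N$. For $r\le N$ it is bounded by a constant depending only on $N$, since each piece has at most $N$ members. Therefore
$$T_c=\sum_{r=1}^NU_{c,r},\qquad U_{c,r}=\frac1{r!}\sum w(\{t_1,\ldots,t_r\})\,\Delta H_c(S_1,\ldots,S_r),$$
where the last sum is over ordered tuples of distinct labeled pieces $(t_i,S_i)$. We have $w(\{0\})=1$ and $w(\{t\})=0$ for $t\ge1$. So (4) gives $\sum_cU_{c,1}=\sum_ih(O_i)$, and $R=\sum_c\sum_{r\ge2}U_{c,r}$.

*Moments.* Let $r\ge2$ and $p\in\{1,2,4\}$. Expand $U_{c,r}^p$ and sort the terms according to which of their $pr$ arguments are the same piece. By the Mecke formula, $EU_{c,r}^p$ is a finite sum over partitions of these arguments in which no block contains two arguments of the same factor. Each block is summed over $t$ and integrated against $\Lambda_{c,t}$.

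Consider a block of size one. The integrand depends on its label $t$ only through a single weight $w(J\cup\{t\})$ with $1\le|J|\le N-1$. By (5), its measure can be replaced by $\Lambda_{c,t}-\Lambda_{c,0}$. Make this replacement successively in all blocks of size one, and then take absolute values. Each block of size one contributes at most $C\lambda\delta\le C\min(1,\lambda)$, and every other block contributes at most $C\lambda$.

For $p=1$ all blocks have size one, so
$$|EU_{c,r}|\le C(\lambda\delta)^r\le C\lambda^2\delta^2.\tag{6}$$
For $p=2,4$ there are at least $r$ blocks, and at most $pr/2$ of them have size greater than one. Considering $\lambda\le1$ and $\lambda>1$ separately gives
$$EU_{c,r}^p\le C\lambda^r(1+\lambda)^{r(p/2-1)}.\tag{7}$$
Also, $|U_{c,1}|$ is at most a Poisson variable with mean at most $\kappa\lambda$. Thus, for later use,
$$|ET_c|\le C\lambda,\qquad ET_c^p\le C\lambda(1+\lambda)^{Np/2-1}\quad(p=2,4).\tag{8}$$

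*Summation over cells.* Summing (6) gives $|ER|\le Cn\lambda^2\delta^2=Ck\lambda\delta^2$. Join $c$ and $c'$ when $|c+v_t-c'-v_s|\le3$ for some $s,t$. This is a dependency graph of degree at most $49(N+1)^2$. Hence (7) gives
$$\operatorname{var}R\le Cn(\lambda^2+\lambda^N)=Ck(\lambda+\lambda^{N-1}).$$
The last assertion follows because $\sum_ih(O_i)$ has mean $\bar KPh$ and variance at most $\bar K$. ∎

### Proof of Proposition 3

By (1), the first coordinate of $\theta^*$ is the true $\psi$.

(a) Let $Z(\theta)=T(G_\theta)/\bar K-PG_\theta$. On a box, the supremum of a smooth function is bounded by a constant times the sum of the $L^1$ norms of its partial derivatives of order at most one in each coordinate. This follows by applying the fundamental theorem of calculus to each coordinate. Differentiation commutes with $T$ and $P$, so Proposition 2 and (A5) give
$$E\sup_\Theta\{\|Z(\theta)\|^2+\|\partial Z(\theta)/\partial\theta\|^2\}\le C\rho^2.\tag{9}$$
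By the definition of $\hat\theta$,
$$c_0\|\hat\theta-\theta^*\|\le\|PG_{\hat\theta}\|\le\|T(G_{\theta^*})\|/\bar K+\sup_\Theta\|Z\|\le2\sup_\Theta\|Z\| .$$
Since $\Theta$ is bounded, (a) follows.

When $\rho\to0$, (9) also shows that the Jacobian of $T(G_\theta)/\bar K$ equals $-U+O_p(\rho)$ uniformly on the segment from $\theta^*$ to $\hat\theta$. Condition (A5) gives $\|U^{-1}\|\le1/c_0$. With probability tending to one, $\hat\theta$ is therefore an interior minimizer with invertible Jacobian, which forces $T(G_{\hat\theta})=0$. Taylor expansion yields
$$\hat\psi-\psi=T(h^*)/\bar K+O_p(\rho^2).\tag{10}$$

(b) Let $\sigma^2=\operatorname{var}T(h^*)$, so that $\sigma\ge ck\rho_0$ eventually for some $c>0$. Since $Ph^*=0$, Proposition 2 gives $ET(h^*)=O(k\lambda\delta^2)=o(\sigma)$. By (8) and the Cauchy–Schwarz inequality,
$$n\max_cE|T_c(h^*)-ET_c(h^*)|^3/\sigma^3\le C\{(1+\lambda)/k\}^{1/2}\le C\rho_0\to0 .$$
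Thus $T(h^*)/\sigma$ is asymptotically standard normal. As $T(1)/\bar K\to1$ in probability, (10) reduces the claim to $\hat\sigma^2/\sigma^2\to1$.

Let $\tilde\sigma^2$ be $\hat\sigma^2$ with $h^*$ in place of $\hat h$. Bounds (6)–(8) also hold for $T'_c$, with $2\delta$ in place of $\delta$. In particular, (A4) and (6) give $|ET_c-ET'_c|\le C\lambda\delta$. For $|c-c'|\le2\ell+3$, the choice of $v$ makes $T_c$ and $T'_{c'}$ independent. For all other pairs, $T_c$ and $T_{c'}$ are independent. Therefore
$$E\tilde\sigma^2-\sigma^2=\sum_{|c-c'|\le2\ell+3}ET_c\,(ET_{c'}-ET'_{c'})=O(k\lambda\delta).$$
This is $o(\sigma^2)$ because $\lambda\delta=\lambda^{1/2}(\lambda\delta^2)^{1/2}=o(\lambda^{1/2})$. The summands of $\tilde\sigma^2$ have a dependency graph of bounded degree. So (8) gives $\operatorname{var}\tilde\sigma^2\le Ck(1+\lambda)^{2N-1}=o(\sigma^4)$.

To replace $h^*$ by $\hat h$, note that
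$$|T_c(\hat h-h^*)|\le o_p(1)\sup_\Theta\{\|T_c(G_\theta)\|+\|T_c(\partial G_\theta/\partial\theta)\|\},$$
with the same $o_p(1)$ factor for every $c$. The argument for (9), now applied with (8), shows that the sum over $c$ of the squared suprema has expectation $O(\sigma^2)$. Hence $\sum_cT_c(\hat h-h^*)^2=o_p(\sigma^2)$ and $\sum_cT_c(h^*)^2=O_p(\sigma^2)$. The same holds for $T'_c$. The Cauchy–Schwarz inequality gives $\hat\sigma^2-\tilde\sigma^2=o_p(\sigma^2)$.

For the last assertion, adding a group $O$ changes $T_c$ for at most $16(N+1)$ cells, in each case by adding one piece. For $r\ge2$, $E(D_OU_{c,r})$ is an integral over the other $r-1$ pieces. It is $O(\lambda\delta)$ by (5). The Mecke formula then gives $\operatorname{cov}\{\sum_ih^*(O_i),R(h^*)\}=O(k\lambda\delta)$, so
$$\sigma^2\ge\bar KP(h^{*2})-Ck\lambda\delta .$$
For bounded $\lambda$ we have $\lambda\delta\to0$, which proves the assertion.

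(c) The argument for (10) also applies to the estimator using the true labels, with $\sum_ih^*(O_i)$ in place of $T(h^*)$. The two estimators differ by $R(h^*)/\bar K+O_p(\rho^2)$. This is $o_p(k^{-1/2})$ by Proposition 2. ∎

### Proof of Proposition 4

Take $\|h\|\le1$ and fix $c$. Multiply complex measures on configurations by convolution, discarding all mass on configurations with more than $N$ members. This defines a commutative Banach algebra under total variation. Write $[\xi]$ for the point mass at $\xi$, which is zero if $|\xi|>N$. The unit is $1=[\emptyset]$. Write $\langle h_c,\nu\rangle=\int h_c\,d\nu$.

Put
$$\Gamma=E[\xi_{c,0}]=\exp(\Lambda_{c,0}-\|\Lambda_{c,0}\|),\qquad x_t=[\xi_{c,t}]-1,\qquad d_t=[\xi_{c,t}]-\Gamma .$$
Then $\|\Gamma^{-1}\|\le e^{2L}$ and $Ed_0=0$. Coupling the Poisson processes of pieces gives $\|Ed_t\|\le2\lambda\delta$.

*Expansion.* Let $F(x)=\sum_{b=1}^B(-1)^{b-1}x^b/b$. Since $h_c$ vanishes on the discarded configurations, $\Delta h_c(\xi_{c,t}:t\in J)=\langle h_c,\prod_{t\in J}x_t\rangle$. Thus $T_c$ is obtained from
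$$F(x)+(x_0-x)F'(x)$$
by replacing each $x^b$ with the average of $\prod_{t\in J}x_t$ over the $b$-element sets $J\subset\{1,\ldots,M\}$, and then integrating $h_c$. By the binomial theorem, this replacement sends $(x-\Gamma+1)^j$ to the average $V_j$ of $\prod_{t\in J}d_t$ over the $j$-element sets. With $F_j=F^{(j)}(\Gamma-1)/j!$, it follows that
$$T_c=\Big\langle h_c,\ F_0+F_1d_0+\sum_{j=2}^BF_j\{jd_0V_{j-1}-(j-1)V_j\}\Big\rangle.\tag{11}$$

*Coefficients.* Let $\zeta=e^{-2L}/2$ and $s=e^{-L}/4$. Write $\Gamma=p+\Gamma_+$, where $p\ge e^{-L}$ is the mass at $\emptyset$. Then $\|\Gamma_+\|\le1$ and $\Gamma_+^{N+1}=0$. For complex $|z|\le\zeta$ we have $|1-p-z|\le1-2s$, so
$$\|(\Gamma-1+z)^b\|\le\sum_{i\le\min(b,N)}\binom bi(1-2s)^{b-i}\le s^{-N}(1-s)^b .$$
The full logarithmic series therefore converges uniformly on this disk. It differs from $F(\Gamma-1+z)$ by at most $s^{-N-1}e^{-sB}\le1/n$.

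At $z=0$ the full series equals $\log p+\log(1+\Gamma_+/p)=\Lambda_{c,0}-\|\Lambda_{c,0}\|$, where the second logarithm is a finite series. Its derivative in $z$ is $(\Gamma+z)^{-1}$, so its $j$th Taylor coefficient is $(-1)^{j-1}\Gamma^{-j}/j$. Cauchy's estimate gives
$$\big\|F_0-\Lambda_{c,0}+\|\Lambda_{c,0}\|\big\|\le1/n,\qquad\|F_j\|\le2\zeta^{-j}\quad(j\ge1).\tag{12}$$

*Bias.* Independence gives $\|EV_j\|\le(2\lambda\delta)^j$ and $E(d_0V_{j-1})=0$. Also $2\lambda\delta\le\zeta/4$. Summing the expectation of (11) over $c$ and using (4) and (12),
$$|ET(h)-\bar KPh|\le1+Ce^{4L}k\lambda\delta^2 .$$

*Variance.* For every deterministic $\nu$ and $j\le B$,
$$\{E\langle h_c,\nu V_j\rangle^2\}^{1/2}\le\|\nu\|(\zeta/2)^j.\tag{13}$$
This holds whether $V_j$ is formed from all $M'=M$ shifts or from $M'=M-1$ of them. To prove it, write $d_t=(d_t-Ed_t)+Ed_t$ and collect terms by their set of centered factors. Different sets give orthogonal terms, and each centered factor has norm at most 2. A set of size $i$ has a coefficient of norm at most $\binom ji(2\lambda\delta)^{j-i}/\binom{M'}i$. Since $\binom{M'}i\ge(M'/B)^i$, the left side of (13) is at most
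$$\|\nu\|\sum_i\binom ji(2\lambda\delta)^{j-i}2^i\binom{M'}i^{-1/2}\le\|\nu\|\{2\lambda\delta+2(B/M')^{1/2}\}^j\le\|\nu\|(\zeta/2)^j .$$

Now add a group $O$. For each $c$ this changes at most one $d_t$, by a measure of norm at most 2 that is independent of the other $d$'s. If $t=0$, then (11)–(13) bound the $L^2$ norm of $D_OT_c$ by $C/\zeta$. If $t\ge1$, the change in $V_j$ is $j/M$ times the change in $d_t$, times $V_{j-1}$ formed without shift $t$. The $L^2$ norm of $D_OT_c$ is then at most $C/(M\zeta^2)$.

The first case occurs for at most 16 cells and the second for at most $16M$. Hence $E(D_OT)^2\le C\zeta^{-4}$, and the Poincaré inequality gives $\operatorname{var}T(h)\le Ce^{8L}\bar K$. Together with the bias bound, this proves the first assertion.

For the second, $P\phi=\psi$ by (1). On the event $T(1)\ge\bar K/2$, the error of the ratio is at most $2|T(\phi-\psi)|/\bar K$. Otherwise it is at most $2\|\phi\|$. Apply the first assertion to $\phi-\psi$, and apply it to the constant 1 with Chebyshev's inequality. ∎

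### Proof of Proposition 5

All groups below sit at the centers of cells, so a model is specified by an intensity for each cell. Any such intensity with the given propensity score is compatible with (A1): draw $Y(a)$ from the conditional law of $Y$ given $A=a$, independently of $A$.

Products of measures now denote ordinary convolution. A cell with intensity $\Lambda'$ has an observed configuration with law $\exp(\Lambda'-\|\Lambda'\|)$. Let $f_r$ be the propensity score for groups of size $r$. Let $Q_r$ be the law of such a group when its outcomes are independent fair coins. Let $[a,y]$ be the point mass at a singleton with treatment $a$ and outcome $y$. For a value $a\in\{0,1\}$ chosen below, put
$$e_Y=[a,1]-[a,0],\qquad e_A=\tfrac12\sum_{y=0}^1([1,y]-[0,y]).$$
Adding a multiple of $e_Y$, or of its convolution with another measure, does not change the joint intensity of group size and treatments.

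Take $\phi$ with the true propensity score and a zero outcome model, so that $\psi=P\phi$. Let $\nu=e_Ye_A^{N-1}$. Integration against $e_Y$ removes every term of $\phi$ that does not contain that member's outcome. Therefore
$$N\langle\phi,\nu\rangle=D_1:=\sum_{a'\in\{0,1\}^{N-1}}(-1)^{N-1-\sum_ja'_j}\frac{q(a,a')}{f_N(a,a')},$$
$$\langle\phi,e_Y(Q_1-1)\rangle=D_2:=\frac12\sum_{a'=0}^1\frac{f_1(a')q(a,a')}{f_2(a,a')}-\frac{q(a,\emptyset)}{f_1(a)} .$$

For each estimand, choose $a$ so that $q(a,\cdot)$ equals $\pi(\cdot\,;\alpha)$ or $\alpha\pi(\cdot\,;\alpha)$, up to a term free of $\alpha$. In the first case, $D_1$ is a polynomial in $\alpha$ of degree $N-1$ with leading coefficient $\sum_{a'}1/f_N(a,a')>0$. Also, $D_2$ has slope $\{f_1(1)/f_2(a,1)-f_1(0)/f_2(a,0)\}/2$, which is nonzero because the random intercept makes treatments dependent. In the second case these polynomials are multiplied by $\alpha$, up to additive constants. In part (a) we may thus assume $D_1D_2\ne0$, by excluding finitely many $\alpha$.

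*The term $\rho_0$.* Give every cell the intensity $\lambda(Q_1+Q_N+\vartheta\nu)$. Comparing masses on ordered tuples shows that it is nonnegative for $|\vartheta|\le\vartheta_0=\min f_N/2$. These stationary models belong to $\mathcal P$, and
$$\psi(\vartheta)-\psi(0)=\vartheta D_1/(2N).$$

The law of one cell factors as $p_\vartheta=\Pi\,\Xi_\vartheta$, where $\Pi=\exp\{\lambda(Q_1-1)\}$ is the law of its singleton groups and $\Xi_\vartheta$ is a probability measure. Its derivative in $\vartheta$ is $\lambda(\nu\Pi)\Xi_\vartheta$. By the Cauchy–Schwarz inequality, its Fisher information satisfies
$$I(\vartheta)\le\lambda^2\sum_\xi\frac{(\nu\Pi)(\xi)^2}{\Pi(\xi)} .$$

To evaluate the sum, note that for small $z=(z_1,z_2)$ the measure $\exp(z_1e_Y+z_2e_A)\Pi$ is the law of four independent Poisson counts. Let $\mathcal L_z$ be its likelihood ratio with respect to $\Pi$. The measures $e_Y$ and $e_A$ are orthogonal with respect to the weights $1/(\lambda Q_1)$, so
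$$E_\Pi(\mathcal L_z\mathcal L_{z'})=\exp(s_Yz_1z_1'+s_Az_2z_2'),\qquad s_Y=\frac4{\lambda f_1(a)},\quad s_A=\frac1{\lambda f_1(0)f_1(1)} .$$
Differentiate once in each of $z_1,z_1'$ and $N-1$ times in each of $z_2,z_2'$, at zero. This gives
$$I(\vartheta)\le\lambda^2(N-1)!\,s_Ys_A^{N-1}.\tag{14}$$

For $|\vartheta|\le\vartheta_0/2$, $I(\vartheta)$ is also at most the information with labels observed, which is at most $C\lambda$. Combining the two bounds gives $nI(\vartheta)\le C\rho_0^{-2}$.

The $L^2$ distance between the square roots of the $n$-cell densities at 0 and $\vartheta$ is at most $|\vartheta|\sup(nI)^{1/2}/2$. Choose $\vartheta=c\min(1,\rho_0)$ with $c$ small enough that this is at most $1/2$. The probabilities of any event under the two models then differ by at most $1/2$. Under one of them, any estimator errs by at least $|\vartheta D_1|/(4N)$ with probability at least $1/4$.

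*The term $\lambda\delta^2$.* Let $\epsilon=c_1\lambda\delta$ with $c_1$ small. For $u\in[0,1]^3$, consider the cell intensity
$$\Lambda_u=\lambda(Q_1+Q_2)+\epsilon u_1Q_1+\epsilon u_2e_Y+\epsilon^2u_3e_Y(Q_1-1).$$
It has the given propensity score. Because $\epsilon^2\le\epsilon\le c_1\lambda$, it is nonnegative and has mass between $2\lambda$ and $3\lambda$. Moreover $\|\Lambda_u-\Lambda_{u'}\|\le7\epsilon$. If $c_1\le1/63$, every assignment of values of $u$ to the cells gives a model in $\mathcal P$.

Let $p_u=\exp(\Lambda_u-\|\Lambda_u\|)$. Differentiation gives the exact identity
$$\partial_1\partial_2p_u=\epsilon^2(Q_1-1)e_Y\,p_u=\partial_3p_u .$$
Choose a smooth nonzero $g\ge0$, compactly supported in the open cube, small enough that
$$\omega_\pm=1\pm(\partial_1\partial_2g+\partial_3g)$$
are probability densities. Integration by parts gives
$$\int(\omega_+-\omega_-)p_u\,du=2\int g\,(\partial_1\partial_2p_u-\partial_3p_u)\,du=0 .$$
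Draw the cells' values of $u$ independently from $\omega_+$, or independently from $\omega_-$. The data have exactly the same law under these two priors. The means of $u_1$ and $u_2$ also agree, whereas the means of $u_3$ differ by $2\int g$.

If $\bar u$ is the average of $u$ over cells, the estimand is
$$\psi(\bar u)=\frac{\lambda\langle\phi,Q_1+Q_2\rangle+\epsilon\bar u_1\langle\phi,Q_1\rangle+\epsilon\bar u_2\langle\phi,e_Y\rangle+\epsilon^2\bar u_3D_2}{2\lambda+\epsilon\bar u_1}.$$
Its values at the two prior means differ by some $d\ge c\epsilon^2/\lambda=cc_1^2\lambda\delta^2$. It is Lipschitz in $\bar u$ with constant $C\delta$. Under either prior, its root mean squared distance from the value at the prior mean is therefore at most $C\delta n^{-1/2}\le Ck^{-1/2}$.

Suppose $\lambda\delta^2\ge C'k^{-1/2}$ with $C'$ large. Then that distance is at most $d/4$ with probability at least $3/4$. Any estimator falls on one side of the midpoint of the two values with probability at least $1/2$. Under the prior centered on the other side, it errs by at least $d/4$ with probability at least $1/4$. If instead $\lambda\delta^2<C'k^{-1/2}$, then $\rho\le(1+C')\rho_0$ and the first construction suffices. Taking the larger of the two lower bounds proves (a).

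*Part (b).* Take $f_r=2^{-r}$ for $r<N$, and
$$f_N(a_1,\ldots,a_N)=2^{-N}\{1+(-1)^{a_1+\cdots+a_N}/2\}.$$
The weights are at most 2. In the first construction, $\vartheta_0=2^{-N-2}$ and $|D_1|=2^N/3$. With $\lambda=N$, (14) and Stirling's inequality give, for all $|\vartheta|\le\vartheta_0$,
$$nI(\vartheta)\le2\cdot4^Nk\,N!/N^N\le2e\,4^NkN^{1/2}e^{-N}.$$
The choice $\vartheta=2^{-N-2}\min[1,\{e^N/(kN)\}^{1/2}]$ satisfies $\vartheta^2\sup nI\le1$. The two-point argument above gives an error of at least $|\vartheta D_1|/(4N)$ with probability at least $1/4$, which is the stated bound. ∎
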